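# Larger Subgraphs Can See Less: Arbitrary Finite Gap Patterns for Reconstruction GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-Reconstruction GNN represents a graph by pooling GNN representations of its induced $k$-vertex subgraphs. If subgraphs are represented up to isomorphism, increasing $k$ never loses information. We show how far this fails when the subgraph encoder has the power of the $\kappa$-dimensional Weisfeiler-Leman algorithm, for any fixed $\kappa\geq1$. First, for every large $k$, the sizes in a window of length proportional to $k$, starting at $k$, are fully independent. One can prescribe for each size which members of a finite family it tells apart, and connected unattributed graphs of every sufficiently large order realize the prescription exactly. In particular, size $k$ can succeed while all smaller sizes and the next $\Omega(k)$ sizes fail. Second, if size $k$ distinguishes two graphs of equal order, the number of sizes that fail is bounded in terms of $k$ and $\kappa$ alone. Hence, up to a shift, the nonempty patterns of successful sizes that persist as the order grows are exactly the cofinite sets.

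## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler-Leman algorithm (1-WL) [11, 16]. A popular remedy is to apply the network to many subgraphs of the input and pool the results. Cotta, Morris and Ribeiro [4] based this remedy on graph reconstruction. Their *$k$-Reconstruction Neural Networks* pool the isomorphism types of all induced $k$-vertex subgraphs. Their scalable *$k$-Reconstruction GNNs* pool GNN representations instead.

The first family is a hierarchy in $k$ [4, Observation 1]. For the second, Cotta et al. point out that the hierarchy breaks. Their examples fail at the two ends of the range of sizes. Small subgraphs miss the difference between certain trees, and the very largest subgraphs miss the difference between certain regular graphs.

Such examples are consistent with a simple picture, in which the sizes that distinguish a given pair form an interval. One might also expect larger subgraphs to be always at least as informative when the input is much larger than the subgraphs. We show that both expectations are wrong.

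**Contributions.** Our results concern subgraph encoders with exactly the power of $\kappa$-WL, for any fixed $\kappa\ge1$. The model of [4] is the case $\kappa=1$.

Theorem 1 shows that, on sufficiently large graphs, the sizes $k,k+1,\dots,k+L$ can behave in any prescribed way, where $L$ may be a constant fraction of $k$. A size that fails does so for every choice of weights. A size in the window that succeeds needs a number of sampled subgraphs that does not grow with the graphs.

Theorem 2 shows what survives of the hierarchy. Once size $k$ succeeds, only boundedly many sizes fail, and at most $k^{2k+2}$ when $\kappa=1$. Corollary 2 combines the two theorems into a characterization.

### 1.1 Related work

**Subgraph GNNs.** Reconstruction GNNs are an instance of the framework of Bevilacqua et al. [2]. Papp and Wattenhofer [14] and Qian et al. [15] obtain hierarchies by marking vertices, which keeps information that deletion discards.

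The work closest to ours, besides [4], is by Arvind, Köbler and Verbitsky [1]. They prove that size $n-1$ recognizes the connectedness of an $n$-vertex graph. They also discuss whether that size determines the 1-WL class of the whole graph, a question we do not address. We know of no published pair of graphs for which a failing size lies between two successful ones.

**Reconstruction.** Nýdl [13] constructed, for every $\alpha<1$, arbitrarily large non-isomorphic $n$-vertex graphs with the same $\lfloor\alpha n\rfloor$-deck. Ivanov [8] constructed non-isomorphic graphs that share almost all vertex-deleted subgraphs. There, a deletion makes two attached pieces equal and so hides the sign of a permutation. Our determinants use a cancellation of the same kind. For decks taken up to isomorphism, however, the successful sizes are always closed upward.

**Homomorphism counts.** Erdős, Lovász and Spencer [6] showed that the densities of connected graphs vary independently. Lemma 6 is an integer version of this fact, and Lemma 1 is a form of the classical cluster expansion (see [9] for background). Theorem 2 combines Dvořák's interpolation method [5] with symmetrization in the style of Minsky and Papert [10].

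## 2 Preliminaries

**Notation and definitions.** Graphs are finite, simple, undirected and unattributed. We write $|G|$ for the number of vertices of $G$, and $[n]=\{1,\dots,n\}$. The numbers of homomorphisms and automorphisms are $\hom(F,G)$ and $\operatorname{aut}(F)$.

A *module* is a vertex set such that every vertex outside it is adjacent to all or none of its members. The *blow-up* $X(\mu)$ replaces each vertex $v$ of $X$ by $\mu_v$ pairwise non-adjacent copies, and joins all copies of adjacent vertices.

**Weisfeiler-Leman equivalence.** Fix $\kappa\ge1$. We call $X$ and $X'$ *equivalent*, written $X\equiv X'$, if $\kappa$-WL does not distinguish them. We index the algorithm so that this means agreement on all sentences of the counting logic $\mathsf C^{\kappa+1}$ [3]. We use the following facts.

- **(W1)** Equivalent graphs have equivalent complements. They have equally many vertices, edges, and components isomorphic to any given path.
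- **(W2)** Replacing the graph induced on a module by an equivalent graph yields an equivalent graph.
- **(W3)** If $X\equiv X'$, then any $\mathsf C^2$ formula with one free variable defines equivalent induced subgraphs of $X$ and $X'$.
- **(W4)** $X\equiv X'$ if and only if $\hom(F,X)=\hom(F,X')$ for all $F$ of treewidth at most $\kappa$ [5].
- **(W5)** For every $F$ of treewidth greater than $\kappa$, some equivalent graphs differ in $\hom(F,\cdot)$ [12]. In particular, equivalent graphs can have different numbers of $(\kappa+2)$-cliques.

The first three are standard. For (W2), play the bijective pebble game [7] with the identity outside the module. For (W3), relativize quantifiers. By (W1)–(W3), two graphs are equivalent if and only if they are equivalent after an isolated vertex is added to each.

**Reconstruction GNNs.** The *$j$-deck* of $G$ is the multiset of isomorphism types of its induced $j$-vertex subgraphs, called *$j$-cards*. Let $\mathcal D_j^\kappa(G)$ be the multiset of their equivalence classes. For $n$-vertex graphs $G,H$ and $j\in[n]$, we say that *size $j$ separates $G$ and $H$* if $\mathcal D_j^\kappa(G)\ne\mathcal D_j^\kappa(H)$. Otherwise it *fails*.

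A $j$-Reconstruction GNN with injective pooling and an encoder of exactly $\kappa$-WL power distinguishes precisely the pairs that size $j$ separates. If size $j$ fails, then so does every pooling function with every encoder bounded by $\kappa$-WL. Size $n$ corresponds to the encoder alone.

## 3 Expressive power across subgraph sizes

**Do larger subgraphs determine what smaller ones see?** Our main result says that, within a window of linear length, no size constrains any other.

**Theorem 1 (Subgraph sizes are independent).** *For every $\kappa\geq1$ there is a constant $c_\kappa$ with the following property. Let $L\ge0$, $k\ge c_\kappa(L+1)$ and $r\geq 2$, and let $y_0,\dots,y_L\colon[r]\to[r]$ be arbitrary labelings. Then there is $\varepsilon>0$ such that, for every sufficiently large $n$, there are connected $n$-vertex graphs $G_1,\dots,G_r$ satisfying the following for all $a\ne a'$.*

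1. *For $j<k$, the graphs $G_a$ and $G_{a'}$ have the same $j$-deck.*
2. *For $0\le i\le L$, size $k+i$ separates $G_a$ and $G_{a'}$ if and only if $y_i(a)\ne y_i(a')$. In that case, the distributions of the class of a uniformly random $(k+i)$-card have total variation distance at least $\varepsilon$.*
3. *Every size $j$ with $k+L<j\le n$ separates $G_a$ and $G_{a'}$.*

For example, take one graph for each string in $\{0,1\}^{L+1}$, and let $y_i$ record bit $i$. Then size $k+i$ sees bit $i$ and nothing else. By part 2, it can read that bit with high probability from a number of sampled subgraphs that is independent of $n$.

Taking $r=2$ and a single non-constant labeling gives the next statement.

**Corollary 1 (No size in the window is redundant).** *Let $k\ge c_\kappa(L+1)$ and $k\le j\le k+L$. For every sufficiently large $n$, size $j$ separates a pair of connected $n$-vertex graphs that no other size up to $k+L$ separates.*

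**How can a difference disappear and return?** Suppose that $G$ has a surplus of some $k$-vertex subgraph over $H$. Each surplus copy extends by an arbitrary further vertex, so the $(k+1)$-decks differ too. We cannot remove this difference, but we can arrange that it only exchanges equivalent cards.

The counts of connected subgraphs can be chosen almost freely, and they determine all other counts. The difficulty is therefore to cancel disconnected terms using connected ones. We build a constant-size signed combination of rooted graphs that lets us merge two components, up to equivalence. With $4L$ copies of it, we can correct $L$ consecutive sizes. Appendix A contains the proof.

**Does any hierarchy remain?** Part 3 of Theorem 1 reflects a real restriction.

**Theorem 2 (Failures are bounded).** *For all $\kappa,k\ge1$ there is a number $f_\kappa(k)$ such that, whenever size $k$ separates two $n$-vertex graphs, at most $f_\kappa(k)$ sizes in $[n]$ fail on them. One may take $f_1(k)=k^{2k+2}$.*

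Thus any $f_\kappa(k)+1$ distinct sizes are jointly at least as expressive as size $k$. This applies in particular to the sizes $n-1,n-2,\dots$ favored in [4]. Appendix B contains the proof.

Call a set $S\subseteq\{0,1,2,\dots\}$ with $0\in S$ *realizable* if there is a $k$ such that, for all sufficiently large $n$, some pair of $n$-vertex graphs is separated by exactly the sizes in $(k+S)\cap[n]$.

**Corollary 2 (Realizable patterns).** *For every $\kappa\ge1$, a set $S$ containing $0$ is realizable if and only if it is cofinite.*

*Proof.* If $S$ contains all integers above $L$, apply Theorem 1 with $r=2$ and with $y_i$ non-constant exactly for $i\in S$. Conversely, if $S$ is realized at $k$, then Theorem 2 shows that it omits at most $f_\kappa(k)$ integers. ∎

## 4 Conclusions

Replacing isomorphism types by Weisfeiler-Leman classes turns the deck hierarchy into a family of locally independent models, and no fixed dimension $\kappa$ prevents this. The hierarchy survives only up to a bounded number of exceptions.

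Two questions are not settled here. Our graphs are much larger than the subgraphs, so we do not determine which patterns occur among the sizes $n-\ell$ for bounded $\ell$. Also, for $\kappa=1$, we only locate the longest possible run of failures after a successful size $k$ between $\Omega(k)$ and $k^{O(k)}$.

## References

[1] V. Arvind, J. Köbler, O. Verbitsky. On the expressibility of the reconstructional color refinement. arXiv:2406.09351, 2024.

[2] B. Bevilacqua et al. Equivariant subgraph aggregation networks. *ICLR*, 2022.

[3] J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[4] L. Cotta, C. Morris, B. Ribeiro. Reconstruction for powerful graph representations. *NeurIPS*, 2021.

[5] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[6] P. Erdős, L. Lovász, J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 165–172, 1979.

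[7] L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.

[8] S. Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930, 2026.

[9] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[10] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[11] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[12] D. Neuen. Homomorphism-distinguishing closedness for bounded treewidth. *STACS*, 2024.

[13] V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Math.* 108, 1992.

[14] P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.

[15] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. *NeurIPS*, 2022.

[16] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

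## A Proof of Theorem 1

### A.1 Decks as exponentials

Let $\mathcal A$ be the algebra of formal rational combinations of isomorphism types of graphs, with disjoint union as the product. Its unit is the graph with no vertices, and $x$ denotes the one-vertex graph. We grade $\mathcal A$ by the number of vertices and allow infinite sums, which are read degree by degree.

Let $\mathcal I$ be spanned, in each degree, by the differences $X-X'$ with $X\equiv X'$. By (W2), it is an ideal. Write $U\approx U'$ if $U-U'\in\mathcal I$, and $U\approx_K U'$ if this holds in all degrees up to $K$. Put
$$\mathsf D(G)=\sum_{S\subseteq V(G)}G[S].$$
Size $j$ fails on $G,H$ exactly when the degree-$j$ part of $\mathsf D(G)-\mathsf D(H)$ lies in $\mathcal I$.

We use a second basis,
$$\pi(F)=\sum_{E'\subseteq E(F)}(-1)^{|E(F)\setminus E'|}\,(V(F),E').$$
If a graph on a fixed vertex set is written as the product of its edge variables $e_{uv}$, then $\pi(F)=\prod_{uv\in E(F)}(e_{uv}-1)$. Hence $\pi$ is multiplicative, and every graph $X$ is the sum of $\pi(F)$ over its spanning subgraphs $F$. We will also use, for a set $E$ of vertex pairs,
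$$\prod_{uv\in E}e_{uv}-1=\sum_{\emptyset\ne E'\subseteq E}\ \prod_{uv\in E'}(e_{uv}-1).\tag{1}$$

Finally, define an algebra homomorphism $\beta$ by
$$\beta(X)=\sum_{\mu\colon V(X)\to\{1,2,\dots\}}\ \Big(\prod_v\frac{(-1)^{\mu_v-1}}{\mu_v}\Big)\,X(\mu).$$
Note that $\beta(X)$ equals $X$ plus terms of higher degree.

**Lemma 1.** *For every graph $G$,*
$$\mathsf D(G)=\exp\Big(\sum_{F\text{ connected}}\frac{\hom(F,G)}{\operatorname{aut}(F)}\,\beta(\pi(F))\Big),$$
*where connected graphs are understood to be nonempty.*

*Proof.* For $g\colon[j]\to V(G)$, let $g^*G$ be the graph on $[j]$ in which $uv$ is an edge when $g(u)g(v)\in E(G)$. Set $\mathsf E=\sum_{j\ge0}\frac1{j!}\sum_g g^*G$.

A graph $F$ on $[j]$ is a subgraph of $g^*G$ exactly when $g$ is a homomorphism from $F$ to $G$. Therefore
$$\mathsf E=\sum_F\frac{\hom(F,G)}{\operatorname{aut}(F)}\pi(F)=\exp\Big(\sum_{F\text{ connected}}\frac{\hom(F,G)}{\operatorname{aut}(F)}\pi(F)\Big).$$

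Now take variables $\xi_v$ for $v\in V(G)$, and consider the linear map sending $\prod_v\xi_v^{\mu_v}$ to $G(\mu)$, where $\mu_v\geq0$. It sends $\prod_v\exp(\xi_v)$ to $\mathsf E$, and $\prod_v(1+\xi_v)$ to $\mathsf D(G)$. Under this map, $\beta$ corresponds to the substitution $\xi_v\mapsto\log(1+\xi_v)$. Hence $\beta(\mathsf E)=\mathsf D(G)$. ∎

The main step is to show that the connected terms in this exponent can imitate all low-degree multiples of one element.

**Proposition 1.** *There is a constant $c_\kappa\geq 3$ such that the following holds for $L\ge 0$, $k\ge c_\kappa(L+1)$ and $K=k+L$. There is a homogeneous $T\notin\mathcal I$ of degree $k$ such that every graph $X$ with $|X|\le L$ satisfies*
$$T\cdot X\approx_K\beta(P_X),$$
*where $P_X$ is a rational combination of elements $\pi(F)$ with $F$ connected and $k+|X|\le|F|\le K$.*

We prove this in Sections A.2–A.4.

### A.2 A rooted determinant

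Define a linear map by $\partial X=\sum_{v\in V(X)}(X-v)$. Then $\partial^iX$ is $i!$ times the sum of the $(|X|-i)$-cards of $X$. A clique is equivalent only to itself. So if $\partial\mathcal I\subseteq\mathcal I$, equivalent graphs would have equally many cliques of each size, contrary to (W5).

We can therefore fix a homogeneous $Z\in\mathcal I$, of degree $s+1$ with $s\geq 1$, such that $\partial Z\notin\mathcal I$. For $\kappa=1$, one can take the 6-cycle minus the union of two triangles.

Let $X_1,\dots,X_{m-1}$ represent the equivalence classes of graphs with fewer than $s$ vertices, in order of nondecreasing size. The graph with no vertices is included, so $m\ge2$. Put $t=s+\sum_j|X_j|$. The numbers $s,m,t$ depend only on $\kappa$.

A *rooted graph* has $m$ distinguished, pairwise non-adjacent vertices $p_1,\dots,p_m$. Rational combinations of rooted graphs form a commutative ring $\mathcal B$ under gluing at the roots. We view an ordinary graph as a rooted graph by adding isolated roots.

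Let $\iota_i(X)\in\mathcal B$ be $X$ with all its vertices joined to $p_i$, and extend $\iota_i$ linearly. Let $\mathcal J$ be the ideal of $\mathcal B$ generated by all $\iota_i(X)-\iota_i(X')$ with $X\equiv X'$. By (W2), gluing an element of $\mathcal J$ onto $m$ distinct vertices of any graph gives an element of $\mathcal I$.

Call an element of $\mathcal B$ *anchored* if it is a combination of terms $\pi(R)$ in which every component of $R$ contains a root. The anchored elements form a subring. Write $\iota(X)$ for the column vector $(\iota_i(X))_{i\in[m]}$.

**Lemma 2.** *There are anchored elements $\tau$ and $\rho$, whose terms have $t$ and $t+1$ non-root vertices respectively, such that*
$$x\tau+\rho\in\mathcal J\qquad\text{and}\qquad\tau-\det\big(\iota(X_1),\dots,\iota(X_{m-1}),\iota(\partial Z)\big)\in\mathcal J.$$

*Proof.* Expand $\iota_i(X)$ in the basis $\pi$, and let $\phi_i(X)$ be the sum of the anchored terms. Group all terms by the set $W\subseteq V(X)$ of vertices in the component of $p_i$. This gives
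$$\iota_i(X)=\sum_{W\subseteq V(X)}\phi_i(X[W])\cdot X[V(X)\setminus W].$$
By induction on $|X|$, the column vector $\phi(X)=(\phi_i(X))_i$ satisfies
$$\phi(X)=\iota(X)-x\,\iota(\partial X)+\sum_{|Y|\le|X|-2}\gamma_{X,Y}\,\iota(Y),\tag{2}$$
with coefficients $\gamma_{X,Y}\in\mathcal A$ that are the same in every row. Define
$$\tau=\det\big(\phi(X_1),\dots,\phi(X_{m-1}),\phi(\partial Z)\big),\qquad\rho=\det\big(\phi(X_1),\dots,\phi(X_{m-1}),\phi(Z)\big).$$
Both are anchored and have the stated numbers of vertices.

Now work modulo $\mathcal J$. Each $\iota(Y)$ with $|Y|<s$ equals some $\iota(X_j)$ with $|X_j|=|Y|$. By (2), unitriangular column operations replace the first $m-1$ columns by $\iota(X_1),\dots,\iota(X_{m-1})$.

We may then discard from the last column all multiples of $\iota(Y)$ with $|Y|<s$. For $\tau$, this leaves $\iota(\partial Z)$. For $\rho$, it leaves $\iota(Z)-x\,\iota(\partial Z)=-x\,\iota(\partial Z)$. Both claims follow. ∎

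### A.3 Merging components

A *frame* is a graph $F$ with a list of vertex-disjoint paths on $m$ vertices each, called *sockets*. The paths are ordered and need not be induced. Define $\langle F\rangle\in\mathcal A$ by taking $\pi(F)$ and gluing a separate copy of $\tau$ onto each socket, with $p_i$ placed at its $i$-th vertex.

To *open* a socket is to expand its copy of $\tau$ in the basis $\pi$. Gluing $\pi(R)$ onto $\pi(F)$ gives $\pi(F\cup R)$. Since $\tau$ is anchored and a socket is connected, opening writes $\langle F\rangle$ as a combination of frames with one socket fewer and the same number of components.

Let $\mathcal U(d,c,b)$ be the span of all $\langle F\rangle$ of degree $d$ such that $F$ has at most $c$ components and at least $b$ sockets.

**Lemma 3.** *For $c\ge1$ and $b\ge0$, we have $\mathcal U(d,c+1,b+3)\subseteq\mathcal U(d,c,b)+\mathcal I$.*

*Proof.* Let $F$ be a frame with exactly $c+1$ components and at least $b+3$ sockets. Choose a socket $\sigma$ and a component $A$ that does not contain it.

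*Step 1: choosing a vertex.* We want a non-cut vertex $v$ of $A$ that lies on no socket. If $A$ contains no socket, take any non-cut vertex. Otherwise, open one socket in $A$ and treat each resulting frame separately. Extend a spanning tree of $A$ to the enlarged component, one vertex at a time. The last vertex added is a leaf and lies on no socket, so it can serve as $v$. We keep the names $F$ and $A$. This step uses at most one socket.

*Step 2: a linear map.* Define $\Gamma\colon\mathcal B\to\mathcal A$ on a rooted graph $R$ as follows. Take $\pi(F-v)$, glue $R$ onto $\sigma$, and glue $\tau$ onto the other sockets. With $R^\circ$ denoting the non-root vertices of $R$, multiply in edge variables by
$$\prod_{u\in N_F(v)}\Big(\prod_{u'\in R^\circ}e_{uu'}-1\Big).$$
In every graph of this sum, each $u\in N_F(v)$ is joined to all of $R^\circ$ or to none of it. If $R$ has a factor $\iota_i(X)$, then $V(X)$ is therefore a module in every such graph. By (W2), $\Gamma(\mathcal J)\subseteq\mathcal I$. Lemma 2 now gives
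$$\Gamma(x\tau)+\Gamma(\rho)\in\mathcal I.\tag{3}$$

*Step 3: counting components.* By (1), $\Gamma(\pi(R))$ is a sum of frames. They arise from $(F-v)\cup R$ by joining each $u\in N_F(v)$ to a nonempty subset of $R^\circ$, and they keep all sockets except $\sigma$. The graph $A-v$ either has no vertices, or is connected and contains a neighbor of $v$.

Since $\rho$ is anchored, in each frame of $\Gamma(\rho)$ all of $R^\circ$ and all of $A-v$ lie in the component of $\sigma$. These frames have $c$ components.

In $\Gamma(x\tau)$, let $z$ be the vertex that comes from $x$. The terms in which every $u\in N_F(v)$ is joined only to $z$ sum to $\langle F\rangle$, with $z$ in the role of $v$. In every other term, $A-v$ is joined to the component of $\sigma$. Such a term has $c$ components unless $z$ is isolated, in which case it has $c+1$. If $v$ is isolated in $F$, there are no other terms.

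*Step 4: conclusion.* By (3), modulo $\mathcal I$ the element $\langle F\rangle$ is a combination of frames with $c$ components and frames with $c+1$ components and an isolated vertex $z$. To each frame of the second kind, apply Steps 2 and 3 with $v=z$ and any remaining socket. Only frames with $c$ components are left, and each has lost at most three sockets. ∎

**Lemma 4.** *If $U\in\mathcal U(d,1,b)$ and $0\le i\le b$, then the degree-$(d+i)$ part of $\beta(U)$ lies in $\mathcal U(d+i,i+1,b-i)$.*

*Proof.* It suffices to take $U=\langle F\rangle$ with $F$ connected. Label the non-root vertices in each copy of $\tau$, so that all terms of $U$ have a common vertex set. Fix multiplicities $\mu_v\ge1$ with $\sum_v(\mu_v-1)=i$.

At most $i$ sockets have a vertex with $\mu_v>1$ on their path or in their copy of $\tau$. Open these sockets, and consider one resulting connected frame $F'$. The blow-up leaves the other sockets and their copies of $\tau$ unchanged.

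By (1), the blow-up of $\pi(F')$ is the sum of $\pi(F'')$ over those spanning subgraphs $F''$ of $F'(\mu)$ that have at least one edge above each edge of $F'$. The remaining sockets are still paths in $F''$. Moreover, $i$ identifications of two vertices turn $F''$ into the connected graph $F'$. Hence $F''$ has at most $i+1$ components. ∎

### A.4 Proof of Proposition 1

Set $c_\kappa=4(m+t)+s+6$ and $\lambda=k-2-4Lt$. Then $\lambda\ge4Lm+s+4$.

Let $F_0$ consist of a path $w_0w_1\cdots w_\lambda$ and a vertex $h$ adjacent to $w_1,\dots,w_\lambda$. Choose $4L$ disjoint sockets along $w_2\cdots w_{\lambda-1}$, and put $T=\langle F_0\rangle$. This element has degree $k$.

**Lemma 5.** $T\notin\mathcal I$.

*Proof.* Write $\partial Z\approx\sum_l\alpha_lY_l$, where the $Y_l$ are pairwise inequivalent $s$-vertex graphs and all $\alpha_l\ne0$. The sum is nonempty. Let $Y_1$ have the most edges.

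By Lemma 2, without changing $T$ modulo $\mathcal I$, we can replace each copy of $\tau$ by
$$\sum_l\alpha_l\det\big(\iota(X_1),\dots,\iota(X_{m-1}),\iota(Y_l)\big).$$
Expand the result into graphs. A term is specified by a spanning subgraph of $F_0$ and, for each socket, an index $l$ and an assignment of $X_1,\dots,X_{m-1},Y_l$ to its $m$ vertices. Let $B$ be the term that uses all of $F_0$, with $l=1$ and the identity assignment on every socket. Its coefficient is $\alpha_1^{4L}\ne0$.

Suppose that a term $B'$ is equivalent to $B$. Since they have equally many edges, $B'$ also uses all of $F_0$. In both graphs:

- $h$ is the only vertex of degree $\lambda$, because all other degrees are at most $s+3$;
- $w_\lambda$ is the only neighbor of $h$ with degree 2.

Moving along the path induced by the neighbors of $h$, we can define each of $w_\lambda,\dots,w_1$ by a $\mathsf C^2$ formula that is the same in both graphs. The graph attached at a socket vertex $w_i$ is induced by the neighbors of $w_i$ that are neither $h$ nor adjacent to $h$. By (W3), the graphs attached at $w_i$ in $B$ and $B'$ are equivalent.

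The graphs $X_j$ and $Y_l$ are pairwise inequivalent, so $B'$ is the same term as $B$. The coefficients in the class of $B$ therefore have a nonzero sum. ∎

*Proof of Proposition 1.* For $0\le j\le L$, let
$$\mathcal U_j=\mathcal U\big(k+j,\,1,\,4(L-j)\big),$$
and let $\mathcal C_j$ be the span of the $\pi(F)$ with $F$ connected and $k+j\le|F|\le K$. Opening all sockets shows that $\mathcal U_j\subseteq\mathcal C_j$.

We claim that every $U\in\mathcal U_j$ satisfies $U\approx_K\beta(P)$ for some $P\in\mathcal C_j$. We use downward induction on $j$. Up to degree $K$,
$$\beta(U)=U+U_1+\dots+U_{L-j},$$
where $U_i$ has degree $k+j+i$. Lemma 4, followed by $i$ applications of Lemma 3, gives
$$U_i\in\mathcal U\big(k+j+i,\ i+1,\ 4(L-j)-i\big)\subseteq\mathcal U_{j+i}+\mathcal I.$$
By induction, $U_i\approx_K\beta(P_i)$ with $P_i\in\mathcal C_{j+i}$. Then $P=U-\sum_iP_i$ proves the claim. For $j=L$ the sum is empty, which is the base case.

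Finally, let $|X|=j\le L$. Expanding $X$ in the basis $\pi$ shows that $T\cdot X\in\mathcal U(k+j,j+1,4L)$. By Lemma 3, this space lies in $\mathcal U_j+\mathcal I$. The claim supplies $P_X$, and Lemma 5 gives $T\notin\mathcal I$. ∎

### A.5 From signed combinations to graphs

**Lemma 6.** *For every $K\geq1$ there are an integer $Q\ge1$ and a real $\delta>0$ such that, for every sufficiently large $n$, some $n$-vertex graph $H$ has the following property. Suppose that for each connected $F$ with $|F|\le K$ we are given a multiple $d_F$ of $Q$ with $|d_F|\le\delta n^{|F|}$. Then there is a graph $G$ with*
$$\hom(F,G)=\hom(F,H)+d_F$$
*for all these $F$. Every component of $G$ is a blow-up of a graph with at most $K$ vertices.*

*Proof.* Let $F,F',F''$ range over connected graphs with at most $K$ vertices. Factoring a homomorphism through its image gives
$$\hom(F,F')=\sum_{F''}\frac{\operatorname{surj}(F,F'')\operatorname{inj}(F'',F')}{\operatorname{aut}(F'')},$$
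where $\operatorname{surj}$ counts homomorphisms that are onto on vertices and edges, and $\operatorname{inj}$ counts injective ones. The matrix $(\hom(F,F'))$ is thus a product of nonsingular triangular matrices.

For connected $F'$, the count $\hom(F',\cdot)$ is additive over disjoint unions. Inverting the matrix and clearing denominators, we obtain $Q$ and graphs $A_F^+,A_F^-$, with components of size at most $K$, such that
$$\hom(F',A_F^+)-\hom(F',A_F^-)=\begin{cases}Q&\text{if }F'=F,\\0&\text{otherwise.}\end{cases}$$
Blowing up every vertex by the factor $2^i$ multiplies this difference by $2^{i|F|}$.

For every $F$, both signs, and $0\le i\le I$, take $2^K$ disjoint copies of the $2^i$-fold blow-up of $A_F^\pm$. Their union has at most $C2^I$ vertices, where $C\geq1$ depends only on $K$. Choose the largest $I$ with $C2^I\le n$, and add isolated vertices to obtain $H$.

Put $\delta=C^{-K}$. Then $|d_F|/Q\le(n/C)^{|F|}<2^{(I+1)|F|}$, so we can write
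$$|d_F|/Q=\sum_{i=0}^I\nu_i2^{i|F|},\qquad0\le\nu_i<2^{|F|}.$$
If $d_F\ge0$, replace $\nu_i$ copies of the $2^i$-fold blow-up of $A_F^-$ by that of $A_F^+$, for each $i$. If $d_F<0$, do the reverse. Doing this for every $F$ yields $G$. ∎

*Proof of Theorem 1.* Put $K=k+L$, so that $3\le K<2k$. Take $T$ and the $P_X$ from Proposition 1, and $Q,\delta,H$ from Lemma 6. Implied constants below depend only on $\kappa,k,L,r$.

*Choosing the counts.* Choose an integer $Q'\geq1$ such that the coefficients of all $Q'P_X$ in the basis $\pi$ are multiples of $Q$. For a small constant $\eta>0$, set
$$M=Q'\lfloor\eta n^k\rfloor,\qquad q_a=\sum_{i=0}^Ly_i(a)\,n^ix^i\quad(a\in[r]).$$
The element $\mathsf D(H)$ has constant term 1, and in each degree $j\le L$ its coefficients are integers of size $O(n^j)$. The same holds for its inverse. Hence
$$q_a\,\mathsf D(H)^{-1}=\sum_Xg_{a,X}\,X,$$
where $g_{a,X}$ is an integer of size $O(n^{|X|})$ for $|X|\le L$. For connected $F$ with $|F|\le K$, define $d_{a,F}$ by
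$$\sum_F\frac{d_{a,F}}{\operatorname{aut}(F)}\,\pi(F)=M\sum_{|X|\le L}g_{a,X}P_X.$$
These numbers are multiples of $Q$ and vanish for $|F|<k$. They are $O(\eta n^{|F|})$, because $P_X$ involves only graphs with at least $k+|X|$ vertices.

*Constructing the graphs.* Let $J_a$ consist of $aQ$ disjoint paths with $K+1$ vertices each. For $\eta$ small and $n$ large, Lemma 6 applies to the numbers $d_{a,F}-\hom(F,J_a)$. Let $G_a$ be the disjoint union of the resulting graph and $J_a$. Then
$$\hom(F,G_a)=\hom(F,H)+d_{a,F}$$
for every connected $F$ with $|F|\le K$. Taking $F$ to be a single vertex shows that $|G_a|=n$.

*Sizes below the window.* By Lemma 1, in all degrees up to $K$,
$$\mathsf D(G_a)=\mathsf D(H)\exp\Big(M\sum_{|X|\le L}g_{a,X}\,\beta(P_X)\Big).$$
The exponent has no terms of degree below $k$. This proves part 1.

*Sizes in the window.* Since $2k>K$, the square and higher powers of the exponent do not contribute up to degree $K$. Proposition 1 gives
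$$\mathsf D(G_a)\approx_K\mathsf D(H)\big(1+MTq_a\mathsf D(H)^{-1}\big)=\mathsf D(H)+MTq_a.$$
Modulo $\mathcal I$, the degree-$(k+i)$ part of $\mathsf D(G_a)-\mathsf D(G_{a'})$ is therefore
$$Mn^i\big(y_i(a)-y_i(a')\big)\,Tx^i.$$
Adding isolated vertices is injective on equivalence classes, so $Tx^i\notin\mathcal I$. Thus size $k+i$ separates the two graphs exactly when their labels differ. In that case, the multiplicities of some class differ by $\Omega(\eta n^{k+i})$. Dividing by $\binom n{k+i}$ completes part 2.

*Sizes above the window.* Any $K+1$ vertices in a blow-up of a graph with at most $K$ vertices include two with the same neighborhood. A path on $K+1\ge4$ vertices has no such pair. So the only induced $(K+1)$-vertex paths in $G_a$ are the components of $J_a$.

For $K<j\le n$, count the components isomorphic to this path over all $j$-cards of $G_a$. The total is
$$aQ\binom{n-K-1}{j-K-1}.$$
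By (W1), this number is determined by $\mathcal D_j^\kappa(G_a)$. It differs for different $a$, which proves part 3.

*Connectedness.* For large $n$, each $G_a$ is disconnected, so its complement is connected. By (W1), passing to complements preserves all three parts. ∎

## B Proof of Theorem 2

Let size $k$ separate the $n$-vertex graphs $G$ and $H$. Then $k\geq2$. For a graph $F$ of treewidth at most $\kappa$, define
$$p_F(j)=\binom nj^{-1}\Big(\sum_{|S|=j}\hom(F,G[S])-\sum_{|S|=j}\hom(F,H[S])\Big).$$
A homomorphism whose image has $i$ vertices survives in a random $j$-card with probability
$$\frac{j(j-1)\cdots(j-i+1)}{n(n-1)\cdots(n-i+1)}.$$
So $p_F$ agrees on $[n]$ with a polynomial of degree at most $|F|$. By (W4), it vanishes at every failing size. It therefore suffices to find an $F$ of bounded size with $p_F(k)\ne0$.

**General $\kappa$.** Restrict the functions $\hom(F,\cdot)$, for $F$ of treewidth at most $\kappa$, to $k$-vertex graphs. They include the constant 1 and are closed under products. By (W4), they separate the finitely many equivalence classes. Hence they span all functions on these classes.

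Choose a finite spanning subfamily, and let $f_\kappa(k)$ be the largest size of a graph in it. Since $\mathcal D_k^\kappa(G)\ne\mathcal D_k^\kappa(H)$, some member $F$ has $p_F(k)\ne0$.

**The bound for $\kappa=1$.** Say that a vertex property has *cost* at most $d$ if, on $k$-vertex graphs, its indicator is a linear combination of rooted homomorphism counts from trees with at most $d$ vertices. The property that always holds has cost 1.

Suppose that $\psi$ and $\psi'$ have cost at most $d$. The number of neighbors satisfying $\psi'$ is a combination of counts from trees with at most $d$ non-root vertices, and it lies in $\{0,\dots,k-1\}$. Any condition on this number is thus a polynomial in it of degree at most $k-1$. Products correspond to gluing trees at their roots. Hence the property "$\psi$ holds and exactly $i$ neighbors satisfy $\psi'$" has cost at most $kd$, and so does its variant with "not exactly $i$".

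Let $X\not\equiv X'$ have $k$ vertices each. Starting from a single cell, split the vertex set of their disjoint union by such pairs of properties until the partition is equitable. This takes at most $2k-1$ splits, so each cell is defined by a property of cost at most $k^{2k-1}$. Some cell has different numbers of vertices in $X$ and $X'$, since otherwise $X\equiv X'$.

The number of vertices with that property lies in $\{0,\dots,k\}$. Interpolating once more gives a function that separates $X$ from $X'$, is $\{0,1\}$-valued on all $k$-vertex graphs, and is a combination of homomorphism counts from forests with at most $k^{2k}$ vertices.

Finally, consider the classes whose multiplicities in $\mathcal D_k^1(G)$ and $\mathcal D_k^1(H)$ differ. There are at most $2^{\binom k2}$ of them. While at least two remain, split them by a function as above and keep the smaller side. After at most $\binom k2$ steps, a single class remains.

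Multiply the indicators of the sides that were kept. The product equals 1 on this class and 0 on every other class with differing multiplicities, so its sums over the two $k$-decks differ. It is a combination of homomorphism counts from forests with at most $\binom k2k^{2k}\le k^{2k+2}$ vertices. One of these forests $F$ has $p_F(k)\ne0$. ∎
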